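# Sharp Generalization Bounds for Conformal Prediction with Order-Preserving Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

Flexible Prediction Sets (FPS) shrinks conformal prediction sets by learning an increasing transformation of the class probabilities. With $K$ classes, $n$ samples, coefficient budget $A$ and sigmoid temperature $\beta$, the known estimation error is of order $K^2\lambda/\sqrt n$, where $\lambda=e^A/\beta$. Under the same hypotheses, we reduce it to

$$K\sqrt{d/n},\qquad d\asymp\lambda^{2/3}\min\{\lambda,\log K\}^{1/3}.$$

Among bounds that hold for every degree of the transformation, this is optimal in $K$, $n$, $A$ and $\beta$ simultaneously, including the logarithm. We also prove a faster rate when small sets are attainable. Finally, we show that a randomized version of FPS can be tuned and calibrated on a single sample with finite-sample coverage. Its actual set size attains the minimax excess rate at every fixed coverage level of at least 80%.

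## 1 Introduction

Conformal prediction turns a classifier into a set predictor with guaranteed coverage (Vovk et al., 2005). Two standard constructions, APS (Romano et al., 2020) and RAPS (Angelopoulos et al., 2021), add up sorted class probabilities until a threshold is reached. The FPS paper (Anonymous, n.d.) first passes each probability through an increasing function, which is learned by minimizing a sigmoid surrogate of set size.

The statistical guarantee for this learning step is Theorem 2 of that paper. For APS, its estimation term has order $K^2\lambda/\sqrt n$. To bring it down to one label requires $n\gtrsim K^4\lambda^2$, and $K^4=10^{12}$ on ImageNet. The theorem also controls only the surrogate. The accompanying coverage theorem needs separate tuning and calibration samples, and data reuse is left as an open question.

We determine the statistical complexity of this problem by using two features of it. First, the coefficient constraint puts the derivative of the transformation in a ball of the Wiener algebra, which is much more restrictive than a Lipschitz condition. Second, the $K$ arguments of the transformation have bounded sum, so only about $\log K$ scales of its domain matter. These scales must share one Fourier budget, which produces the cube root of $\log K$.

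We prove three results.

- **A sharper generalization bound.** Theorem 1 replaces $K^2\lambda$ by at most $K\lambda^{1/3}(\log K)^{1/6}$, up to a constant. When the optimal surrogate size is bounded, it lowers the sufficient sample size for one-label accuracy from order $K^4\lambda^2$ to order $K\lambda^{2/3}(\log K)^{1/3}$.
- **Coverage and actual size under data reuse.** Theorem 2 treats FPS with a randomized threshold. It gives coverage $1-\alpha$ after arbitrary tuning on the calibration sample, and an oracle inequality for the expected number of labels.
- **Matching lower bounds.** Theorem 3 shows that the estimation term in Theorem 1 cannot be improved. It also bounds from below the excess size of every valid set predictor.

## 2 Related work

**Learning efficient conformal predictors.** Sigmoid surrogates for set size are used in conformal training (Stutz et al., 2022). Shi et al. (2025) prove an $\widetilde O(n^{-1/2})$ bound for such an objective, for each fixed model and under a regularity condition on the scores. Bai et al. (2022) reduce approximate validity and efficiency over a class to uniform concentration, and our Theorem 2 follows that pattern. To our knowledge, the FPS paper has the only earlier bound for the class studied here.

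**Data reuse.** Yang & Kuchibhotla (2025) and Wu et al. (2026) analyze selection from finite libraries. Liang et al. (2024) restore exact validity by treating the test point symmetrically, with asymptotic efficiency guarantees. Zeng et al. (2025) bound tuning bias by an empirical process whose complexity grows with the parameter space. Our bounds do not depend on the number of parameters.

**Metric entropy.** Our transformations belong to a one-dimensional spectral Barron class. Its uniform entropy exponent $2/3$ is known; see Petersen & Voigtlaender (2021), Ma et al. (2022) and, for the removal of logarithms, arXiv:2510.18388. Applied directly to a sum of $K$ values, this gives entropy $(K/\epsilon)^{2/3}$. Our main technical contribution is to replace $K^{2/3}$ by $(\log K)^{1/3}$. We use classical coverings of $\ell_p$ balls (Schütt, 1984), the convex hull theorem (Ball & Pajor, 1990; van der Vaart & Wellner, 1996) and the method of Assouad (1983). Our fast rate is an optimistic rate in the sense of Srebro et al. (2010).

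## 3 Preliminaries

**Ranked probabilities.** The data $(X_i,Y_i)_{i\le n}$ and the test pair $(X,Y)$ are i.i.d., with labels in $\{1,\dots,K\}$ and $K\ge2$. A fixed classifier gives label $y$ the rank $o(y,x)$, with ties broken by a fixed rule. It also supplies a vector $s(x)\in[0,\infty)^K$, indexed by rank, with $\sum_js_j(x)\le B$. For APS, $s(x)$ is the sorted probability vector and $B=1$. For RAPS with penalty $\lambda_{\rm reg}$, one may take $B=1+K\lambda_{\rm reg}$.

**Transformations.** The FPS class $\mathcal G=\mathcal G_{M,A}$ consists of the functions

$$g(t)=\int_0^t\exp\Big(a_0+\sum_{m=1}^M\big(a_{2m-1}\sin mu+a_{2m}\cos mu\big)\Big)du,\qquad\|\mathbf a\|_1\le A.$$

Write $S_k(g,s)=\sum_{j\le k}g(s_j)$ and $\sigma(z)=1/(1+e^{-z})$.

**Surrogate risk.** Given a threshold rule $\tau:\mathcal G\to\mathbb R$, define

$$\ell_g(s)=\sum_{k=1}^K\sigma\Big(\frac{\tau(g)-S_k(g,s)}{\beta}\Big),\qquad \mathcal L(g)=\mathbb E_X\,\ell_g(s(X)),\qquad \mathcal L_n(g)=\frac1n\sum_{i=1}^n\ell_g(s(X_i)).$$

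FPS uses $\tau(g)=S_q(g,s^c)$, where $(s^c,q)$ comes from the calibration example that realizes an empirical quantile. We allow any rule, so that example may be frozen or recomputed for each $g$. Set

$$\mathcal L^\circ=\inf_{\mathcal G}\mathcal L,\qquad\varepsilon_{\rm opt}(g)=\mathcal L_n(g)-\inf_{\mathcal G}\mathcal L_n.$$

**Complexity parameters.** Let

$$\lambda=\frac{Be^A}{\beta},\qquad J=1+\lceil\log_2K\rceil,\qquad d_\infty=\lambda^{2/3}J^{1/3},\qquad d=\min\{\lambda,d_\infty\}.$$

We assume $\lambda\ge1$, which holds for APS and RAPS at the FPS default $\beta=1$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\mathcal N$ denotes a covering number.

## 4 Flexible Prediction Sets with a random threshold

The sigmoid is the distribution function of a standard logistic variable $\xi$. This familiar fact lets us realize the surrogate as an expected set size. For $\theta=(g,\tau)\in\Theta=\mathcal G\times\mathbb R$ and an independent $\xi$, define

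$$\mathcal C_\theta(x)=\big\{y:\ o(y,x)=1\ \text{ or }\ S_{o(y,x)}(g,s(x))+\beta\xi\le\tau\big\}.$$

Here $\xi$ takes the place of the uniform randomizer of APS. The set is an initial segment of the classifier's ranking and always contains its top label. Its expected size and miscoverage are

$$\mathrm{Size}(\theta)=1+\mathbb E\sum_{k=2}^K\sigma\Big(\frac{\tau-S_k}{\beta}\Big),\qquad \mathrm{Err}(\theta)=\mathbb E\sum_{k=2}^K\mathbb 1\{o(Y,X)=k\}\,\sigma\Big(\frac{S_k-\tau}{\beta}\Big),$$

where $S_k=S_k(g,s(X))$. Thus $\mathrm{Size}$ is the FPS surrogate with its first summand replaced by one. Let $\mathrm{Size}_n$ and $\mathrm{Err}_n$ be the sample versions. For $\alpha\in(0,1)$, put

$$\mathrm{OPT}_\alpha=\inf\{\mathrm{Size}(\theta):\mathrm{Err}(\theta)\le\alpha\},\qquad\rho=\sqrt{\frac{\min\{d_\infty,\lambda/\alpha\}}{\alpha n}}.$$

**Algorithm 1: Tuning and calibration on one sample**

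1. Choose $\hat\theta\in\Theta$ by approximately minimizing
$$\Psi_n(\theta)=\mathrm{Size}_n(\theta)+\frac K\alpha\big(\mathrm{Err}_n(\theta)-\alpha\big)_+.$$
2. If $\rho>1$, set $\hat\zeta=0$. Otherwise, with the absolute constant $C_0$ from (8), set
$$\hat\zeta=\frac{\alpha}{(1+C_0\rho)\max\{\alpha,\mathrm{Err}_n(\hat\theta)\}}.$$
3. At a new input $x$, output $\widehat{\mathcal C}(x)=\mathcal C_{\hat\theta}(x)$ with probability $\hat\zeta$, and all $K$ labels otherwise.

## 5 Theoretical results

We state the entropy estimate first, then the two upper bounds, and then the lower bounds. All proofs are in Appendix A.

Let $\mathcal W$ be the class of real functions $h$ on $[0,1]$ with

$$h(0)=0,\qquad h'(t)=\sum_mc_me^{\mathrm i\omega_mt},\qquad\omega_m\in\mathbb R,\qquad\sum_m|c_m|\le1.$$

Define $\|h\|_K=\sup\{\sum_{j=1}^K|h(s_j)|:s_j\ge0,\ \sum_js_j\le1\}$.

**Lemma 1** (Entropy). *For $0<\epsilon\le1$:*

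*(a) $\log\mathcal N(\epsilon,\mathcal W,\|\cdot\|_K)\le CJ^{1/3}\epsilon^{-2/3}$.*

*(b) For every measure $\nu$ on $(0,1]$ of mass at most one, $\log\mathcal N(\epsilon,\{h(t)/t:h\in\mathcal W\},L_2(\nu))\le C/\epsilon$.*

**Theorem 1** (Generalization bound). *For every distribution, degree $M$ and $\delta\in(0,1)$, the following holds with probability at least $1-\delta$, simultaneously for all threshold rules and all $g\in\mathcal G$:*

$$\mathcal L(g)-\mathcal L^\circ\le\varepsilon_{\rm opt}(g)+CK\sqrt{\frac{d+\log(1/\delta)}{n}}.\tag{1}$$

*The last term also bounds $|\mathcal L_n(g)-\mathcal L(g)|$. Moreover, with $u=K(d_\infty+\log(1/\delta))/n$,*

$$\mathcal L(g)-\mathcal L^\circ\le\varepsilon_{\rm opt}(g)+C\sqrt{\big(\mathcal L^\circ+\varepsilon_{\rm opt}(g)\big)\,u}+Cu.\tag{2}$$

The theorem applies in particular to the output of the original FPS algorithm. To compete with a transformation outside $\mathcal G$, one adds the approximation term of the FPS paper unchanged. For APS at a fixed confidence level, the comparison is as follows.

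| | FPS paper, Theorem 2 | Theorem 1 |
|---|---|---|
| Estimation term | $K^2\lambda/\sqrt n$ | $K\lambda^{1/3}\min\{\lambda,J\}^{1/6}/\sqrt n$ |
| Samples for error one, if $\mathcal L^\circ+\varepsilon_{\rm opt}=O(1)$ | $K^4\lambda^2$ | $K\lambda^{2/3}J^{1/3}$ |
| Condition for vanishing error, $K$ fixed | $\lambda=o(n^{1/2})$ | $\lambda=o(n^{3/2})$ |

If one knows only that $s\in[0,D]^K$, then $B=KD$. The earlier term is then of order $K\lambda/\sqrt n$, which (1) still improves. Our confidence term carries the factor $K$, the range of the loss, which the earlier statement omits. For APS, it is dominated by the earlier leading term whenever $\log(1/\delta)\le K^2\lambda^2$.

**Theorem 2** (Coverage and size under data reuse). *Fix any distribution and degree $M$, and let $\hat\theta\in\Theta$ be any measurable function of the sample.*

*(a) Steps 2 and 3 of Algorithm 1 give $\mathbb P\{Y\in\widehat{\mathcal C}(X)\}\ge1-\alpha$.*

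*(b) If $\rho\le1$ and $\mathrm{Err}_n(\hat\theta)=\alpha$ almost surely, the uncorrected set satisfies $|\mathbb P\{Y\in\mathcal C_{\hat\theta}(X)\}-(1-\alpha)|\le C_0\alpha\rho$.*

*(c) If $\Psi_n(\hat\theta)\le\inf_\Theta\Psi_n+\varepsilon$ almost surely, then*

$$\mathbb E|\widehat{\mathcal C}(X)|\le\mathrm{OPT}_\alpha+CK\min\{1,\rho\}+\varepsilon.$$

The oracle in (c) is held to the same coverage level as the procedure, and no density or margin condition is needed.

**Theorem 3** (Optimality). *Consider APS, with the probability simplex as input space and the identity as classifier. Let $A\ge1$. There is $M_0=M_0(K,A,\beta)$ such that the following hold for all $M\ge M_0$ and $n\ge1$.*

*(a) For the frozen rule $\tau(g)=g(1)$, there is a distribution under which*

$$\mathbb E\sup_{g\in\mathcal G}\big(\mathcal L(g)-\mathcal L_n(g)\big)\ge cK\min\{1,\sqrt{d/n}\}.$$

*If $K$ and $\lambda$ exceed an absolute constant, the same lower bound holds for $\mathbb E\sup_g\big(\mathcal L(g)-\mathcal L^\circ-\varepsilon_{\rm opt}(g)\big)$.*

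*(b) Let $\alpha\le1/5$. For every possibly randomized set predictor $\widehat{\mathcal C}$ with marginal coverage at least $1-\alpha$ under all distributions, there is a distribution under which*

$$\mathbb E|\widehat{\mathcal C}(X)|-\mathrm{OPT}_\alpha\ge cK\min\{1,\sqrt{d/(\alpha n)}\}.$$

Part (a) shows that (1), as an inequality valid for all approximate minimizers, has the best possible estimation term. It makes no separate claim about the exact minimizer of the surrogate.

Part (b) applies to every valid procedure, whether or not it uses $\mathcal G$. It matches Theorem 2(c) in $K,n,A,\beta$ for each fixed $\alpha\le1/5$. When $\lambda\ge J$, it matches in $\alpha$ as well. Letting $\beta\to0$ shows that no vanishing excess-size bound can be uniform in both temperature and degree.

## 6 Conclusion and Future Work

At large degree, the FPS class has effective dimension of order $\lambda^{2/3}\min\{\lambda,\log K\}^{1/3}$. This quantity determines both the generalization error of the surrogate and the minimax excess size of valid prediction sets.

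Three questions remain. We do not bound the optimization error of either nonconvex objective. Our data reuse theorem relies on the logistic threshold and does not cover the original uniform randomizer. Finally, when $\lambda<J$, the size bounds may differ in their dependence on $\alpha$.

## References

A. N. Angelopoulos, S. Bates, M. I. Jordan, and J. Malik. Uncertainty sets for image classifiers using conformal prediction. *ICLR*, 2021.

Anonymous. Efficient conformal prediction with order-preserving predictions for classifiers. Manuscript under review, n.d.

*Approximation rates of shallow neural networks: Barron spaces, activation functions and optimality analysis.* arXiv:2510.18388, 2025.

P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 296, 1983.

Y. Bai, S. Mei, H. Wang, Y. Zhou, and C. Xiong. Efficient and differentiable conformal prediction with general function classes. *ICLR*, 2022.

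K. Ball and A. Pajor. The entropy of convex bodies with "few" extreme points. In *Geometry of Banach Spaces*, 1990.

R. Liang, W. Zhu, and R. F. Barber. Conformal prediction after data-dependent model selection. arXiv:2408.07066, 2024.

L. Ma, J. W. Siegel, and J. Xu. Uniform approximation rates and metric entropy of shallow neural networks. *Research in the Mathematical Sciences*, 9, 2022.

P. Petersen and F. Voigtlaender. Optimal learning of high-dimensional classification problems using deep neural networks. arXiv:2112.12555, 2021.

Y. Romano, M. Sesia, and E. Candès. Classification with valid and adaptive coverage. *NeurIPS*, 2020.

C. Schütt. Entropy numbers of diagonal operators between symmetric Banach spaces. *Journal of Approximation Theory*, 40, 1984.

Y. Shi, H. Shahrokhi, X. Jia, X. Chen, J. R. Doppa, and Y. Yan. Direct prediction set minimization via bilevel conformal classifier training. *ICML*, 2025.

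N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.

D. Stutz, K. Dvijotham, A. T. Cemgil, and A. Doucet. Learning optimal conformal classifiers. *ICLR*, 2022.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

F. Wu, Z. Yu, S. Kaski, and M. Caprio. Conformal structure optimisation under a matched guarantee. arXiv:2612.00622, 2026.

Y. Yang and A. K. Kuchibhotla. Selection and aggregation of conformal prediction sets. *JASA*, 2025.

H. Zeng, K. Liu, B. Jing, and H. Wei. Parametric scaling law of tuning bias in conformal prediction. *ICML*, 2025.

## Appendix

## A Proofs

We pass freely between coverings, partitions into sets of small diameter, and nets inside a subset. Each passage changes radii by at most a factor of two.

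### A.1 Proof of Lemma 1

Steps 1–4 prove (a), and Step 5 proves (b).

**Step 1 (Counting).** For real $q>0$, let $\Phi(N,q)$ be the logarithm of the number of vectors in $\mathbb Z^N$ with $\ell_1$ norm at most $q$. It vanishes for $q<1$. For integer $q\ge1$, the count is at most $2^{\min(N,q)}\binom{N+q}{q}$. Hence

$$\Phi(N,q)\le\min(N,q)\log\frac{4e\max(N,q)}{\min(N,q)},$$

and so, for all $q>0$,

$$\Phi(N,q)\le CN^{1-\vartheta}q^{\vartheta}\qquad(1/4\le\vartheta\le3/4).\tag{3}$$

Rounding toward zero to multiples of $1/q$ covers the unit $\ell_1$ ball of $\mathbb R^N$ by $\ell_2$ balls of radius $q^{-1/2}$. Rounding toward zero to multiples of $q^{-1/2}$ covers the unit $\ell_2$ ball by $\ell_\infty$ balls of radius $q^{-1/2}$. Each covering has at most $e^{\Phi(N,q)}$ members.

**Step 2 (The scales share one budget).** For $0\le j<J$, let $h_j(t)=2^jh(2^{-j}t)$ on $[0,1]$. If $2^{-j-1}<t\le2^{-j}$, then $|h(t)|\le2t\|h_j\|_\infty$. If $t\le2^{-(J-1)}$, then $|h(t)|\le\|h_{J-1}\|_\infty/K$. Consequently, for any function $h$,

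$$\|h\|_K\le3\max_j\|h_j\|_\infty.\tag{4}$$

Fix a smooth $\chi$ supported in $(-\pi,\pi)$ and equal to one on $[0,1]$. Let $\hat\chi(\omega)=(2\pi)^{-1}\int\chi(t)e^{-\mathrm i\omega t}dt$. Expanding $\chi(t)(e^{\mathrm i\omega t}-\mathbb 1\{|\omega|\le1\})$ in a Fourier series gives, on $[0,1]$,

$$e^{\mathrm i\omega t}=\mathbb 1\{|\omega|\le1\}+\sum_{p\in\mathbb Z}\gamma_p(\omega)e^{\mathrm ipt},\qquad\gamma_p(\omega)=\hat\chi(p-\omega)-\mathbb 1\{|\omega|\le1\}\hat\chi(p).$$

The rapid decay of $\hat\chi$ and $\hat\chi'$ yields $|\gamma_p(\omega)|\le C\min\{1,|\omega|\}(1+|p-\omega|)^{-3}$.

Let $I_0=\{0\}$ and $I_r=\{p:2^{r-1}\le|p|<2^r\}$ for $r\ge1$. The sum $\sum_{p\in I_r}|\gamma_p(\omega)|$ is always at most $C$. Unless $2^{r-2}<|\omega|<2^{r+1}$, we have $|p-\omega|\ge|\omega|/2$ throughout $I_r$, and the sum is at most $C\min\{|\omega|,|\omega|^{-2}\}$. A dyadic progression meets the exceptional range at most three times. Summing two geometric series, we obtain

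$$\sum_{j<J}\sum_{p\in I_r}|\gamma_p(2^{-j}\omega)|\le C\qquad\text{for all }r,\omega.$$

Fix one representation of each $h\in\mathcal W$. Then

$$h_j'(t)=b_j+\sum_pz_{j,p}e^{\mathrm ipt},\qquad b_j=\sum_{|\omega_m|\le2^j}c_m,\qquad z_{j,p}=\sum_mc_m\gamma_p(2^{-j}\omega_m),$$

with absolute convergence. For each $r$, the array $z^{(r)}=(z_{j,p})_{j<J,\,p\in I_r}$ has $\ell_1$ norm at most $C$, independently of $J$.

**Step 3 (One frequency band).** For $r\ge1$, the band $I_r$ contributes $Q_j(t)-Q_j(0)$ to $h_j(t)$, where

$$Q_j(t)=\sum_{p\in I_r}\frac{z_{j,p}}{\mathrm ip}e^{\mathrm ipt}.$$

Let the linear map $U_r$ send $z^{(r)}$ to the values of all the $Q_j$ at $2^{r+3}$ equally spaced points of the circle. Discrete Parseval gives $\|U_r\|_{2\to2}\le C2^{-r/2}$. Bernstein's inequality $\|Q_j'\|_\infty\le2^r\|Q_j\|_\infty$ shows that $\|Q_j\|_\infty$ is at most twice its maximum on the grid. The band's contribution to each $h_j$ is therefore bounded by $4\|U_rz^{(r)}\|_\infty$. For $r=0$, the same bounds hold with $U_0$ the identity.

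Cover the possible arrays $z^{(r)}$ by the first covering of Step 1. Under $U_r$, each member maps into an $\ell_2$ ball of radius $C2^{-r/2}q^{-1/2}$. Apply the second covering to each such ball. All real dimensions are at most $16J2^r$. Thus, for any $q>0$, the band can be specified to uniform accuracy $C2^{-r/2}/q$ with log-cardinality at most $2\Phi(16J2^r,q)$.

**Step 4 (Summing the bands).** Put $H=J^{1/3}\epsilon^{-2/3}$, and define $r_0\in\mathbb R$ by $J2^{r_0}=H$. Then also $\epsilon^{-1}2^{-r_0/2}=H$. For band $r$, write $y=r-r_0$ and choose

$$q=H\,2^{-y/2+|y|/12}.$$

The accuracy is $C\epsilon2^{-|y|/12}$, and these accuracies sum to at most $C\epsilon$.

Since $J2^r=H2^y$, inequality (3) with $\vartheta=3/4$ bounds the log-cardinality by $CH2^{-y/16}$ when $y\ge0$. With $\vartheta=1/2$, it gives $CH2^{-5|y|/24}$ when $y<0$. The total is at most $CH$. In particular, only finitely many bands need a nontrivial partition.

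It remains to specify $(b_j)$. Since $|b_0|+\sum_{j\ge1}|b_j-b_{j-1}|\le1$, its real and imaginary parts are each a difference of two nondecreasing sequences in $[0,1]$. Round these four sequences down to multiples of $\epsilon$ and record their increments. By (3) with $\vartheta=2/3$, this costs at most $4\Phi(J,1/\epsilon)\le CH$.

The common refinement of all these partitions has at most $e^{CH}$ cells. By (4), each has $\|\cdot\|_K$-diameter at most $C\epsilon$. Rescaling $\epsilon$ proves (a).

**Step 5 (A bound free of $K$).** We may normalize $\nu$ to a probability measure. We use Theorem 2.6.9 of van der Vaart & Wellner (1996) in the following case. If a class bounded by one has $L_2(\nu)$ covering numbers at most $C\epsilon^{-2}$ for $0<\epsilon<1$, then its closed convex hull has log covering numbers at most $C'/\epsilon$, where $C'$ depends only on $C$.

Let $\psi(z)=\int_0^1e^{\mathrm izu}du$, so that $h(t)/t=\sum_mc_m\psi(\omega_mt)$. Both $|\psi(z)|$ and $|\psi'(z)|$ are at most $C/(1+|z|)$. Therefore, for $0\le z<z'$,

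$$|\psi(z')-\psi(z)|^2\le C\,\frac{\min\{1,z'-z\}^2}{(1+z)^2}\le C\int_z^{z'}\frac{du}{(1+u)^2}.$$

For any increasing sequence of nonnegative frequencies $\omega^{(l)}$, it follows that

$$\sum_l\|\psi(\omega^{(l+1)}\cdot)-\psi(\omega^{(l)}\cdot)\|_{L_2(\nu)}^2\le C.$$

An $\epsilon$-separated family of such functions thus has at most $C\epsilon^{-2}$ members. Since $\psi(-z)=\overline{\psi(z)}$, the function $h(t)/(2t)$ lies in the closed convex hull of $\{\pm\operatorname{Re}\psi(\omega\cdot),\pm\operatorname{Im}\psi(\omega\cdot):\omega\ge0\}$. This proves (b). ∎

### A.2 Proof of Theorem 1

We prove a more general statement, which also covers miscoverage. Suppose that each observation carries weights $w_k\ge0$ with $\sum_kw_k\le1$. For a fixed choice of sign, let

$$f_\theta=\sum_kw_k\,\sigma\big(\pm(\tau-S_k(g,s))/\beta\big).$$

Write $P$ and $P_n$ for population and sample means, and let $v=(d_\infty+\log(1/\delta))/n$. We claim that, with probability at least $1-\delta$, every $\theta\in\Theta$ satisfies

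$$|(P_n-P)f_\theta|\le C\Big(\sqrt{v\min\{Pf_\theta,P_nf_\theta\}}+v\Big),\tag{5}$$

$$|(P_n-P)f_\theta|\le C\sqrt{(d+\log(1/\delta))/n}.\tag{6}$$

**Step 1 (Reduction to $\mathcal W$).** The Wiener norm $\|\cdot\|_W$ of a periodic function is the sum of the moduli of its Fourier coefficients. It is submultiplicative, so $\|g'\|_W\le e^A$ for $g\in\mathcal G$. Hence $h(\cdot)=g(B\,\cdot)/(Be^A)$ belongs to $\mathcal W$, and

$$Z_k:=S_k(g,s)/\beta=\lambda\sum_{j\le k}h(s_j/B)\in[0,\lambda].$$

Put $t=\tau/\beta$. The substitution $(t,Z_k)\mapsto(\lambda-t,\lambda-Z_k)$ exchanges the two signs and preserves all ranges and increment bounds used below. We may therefore take $f_\theta=\sum_kw_k\sigma(t-Z_k)$.

**Step 2 (Multiplicative nets).** Let $F_\theta=f_\theta/\sigma(t)\in[0,1]$, and define

$$\mu(t)=\int_{-\infty}^t\big(\sigma(y)-\sigma(y-\lambda)\big)dy\in(0,\lambda).$$

For $Z\in[0,\lambda]$, the function $\log(\sigma(t-Z)/\sigma(t))$ is 1-Lipschitz in $Z$. Its derivative in $t$ is $\sigma(t)-\sigma(t-Z)\in[0,\mu'(t)]$. Therefore

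$$e^{-\Delta}F_\theta\le F_{\tilde\theta}\le e^{\Delta}F_\theta,\qquad\Delta=\Delta(\theta,\tilde\theta):=|\mu(t)-\mu(\tilde t)|+\lambda\|h-\tilde h\|_K.\tag{7}$$

By Lemma 1(a), for each $i\ge0$ there is a $2^{-i}$-net $T_i\subset\Theta$ for $\Delta$ with $\log|T_i|\le Cd_\infty2^{2i/3}$. The coordinate $\mu(t)$ costs only $C\log(1+\lambda2^i)$, which this bound absorbs.

**Step 3 (Chaining).** The links of level zero are the functions $F_\theta$ with $\theta\in T_0$. The links of level $i\ge1$ are the differences $F_\theta-F_{\tilde\theta}$ with $\theta\in T_i$ and $\tilde\theta\in T_{i-1}$. Apply Bernstein's concentration inequality to each link of level $i$, with exponent $\log(1/\delta)+C'd_\infty2^{2i/3}$ for a large constant $C'$. By a union bound, with probability at least $1-\delta/2$, every link $G$ of every level $i$ satisfies

$$|(P_n-P)G|\le C\Big(\sqrt{2^{2i/3}v\,PG^2}+2^{2i/3}v\,\|G\|_\infty\Big).$$

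Given $\theta$, choose $\theta_i\in T_i$ within $2^{-i}$ of it. By (7), $F_{\theta_i}\to F_\theta$ uniformly, and the link of level $i$ along this chain is bounded in absolute value by $6\cdot2^{-i}F_\theta$. Using $F_\theta^2\le F_\theta$, we get

$$|(P_n-P)F_\theta|\le C\sum_{i\ge0}\Big(2^{-2i/3}\sqrt{v\,PF_\theta}+2^{-i/3}v\Big)\le C\big(\sqrt{v\,PF_\theta}+v\big).$$

Multiplying by $\sigma(t)\le1$ gives the same inequality for $f_\theta$. That inequality implies $Pf_\theta\le2P_nf_\theta+Cv$, and (5) follows. Since $0\le f_\theta\le1$, we also obtain (6) with $d_\infty$ in place of $d$.

**Step 4 (The bound with $\lambda$).** Let $\nu$ put mass $s_j(X_i)/(nB)$ at the point $s_j(X_i)/B$, for each $i,j$. Its total mass is at most one. For two parameters with the same $t$, Cauchy–Schwarz gives

$$\|f_\theta-f_{\tilde\theta}\|_{L_2(P_n)}\le\frac\lambda4\Big(\int\Big|\frac{h(y)-\tilde h(y)}{y}\Big|^2\nu(dy)\Big)^{1/2}.$$

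Also, $|\partial_tf_\theta|\le\sup_{Z\in[0,\lambda]}\sigma'(t-Z)$, and the integral of the right side over $t\in\mathbb R$ is $1+\lambda/4$. Lemma 1(b) therefore bounds the $L_2(P_n)$ entropy of $\{f_\theta\}$ at radius $\epsilon\le1$ by $C\lambda/\epsilon$. Symmetrization and Dudley's entropy integral give

$$\mathbb E\sup_\theta|(P_n-P)f_\theta|\le C\sqrt{\lambda/n}.$$

The bounded differences inequality yields (6) with $\lambda$ in place of $d$, with probability at least $1-\delta/2$. Together with Step 3, this proves the claim.

**Step 5 (Excess risk).** Take $w_k=1/K$ and the plus sign. The claim is uniform in $\tau$, so it applies to every threshold rule. Inequality (6) gives the stated bound on $|\mathcal L_n-\mathcal L|$, and hence (1).

Applying (5) along a minimizing sequence for $\mathcal L$ gives

$$\mathcal L_n(g)=\varepsilon_{\rm opt}(g)+\inf\mathcal L_n\le\varepsilon_{\rm opt}(g)+\mathcal L^\circ+C\big(\sqrt{\mathcal L^\circ u}+u\big).$$

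Applying (5) at $g$ gives $\mathcal L(g)\le\mathcal L_n(g)+C(\sqrt{\mathcal L_n(g)u}+u)$. Substituting the first bound into the second proves (2). ∎

### A.3 Proof of Theorem 2

If $\rho>1$, all labels are returned, and (a) and (c) are immediate. Assume $\rho\le1$.

**Step 1 (Coverage).** Use (5) and (6) with the minus sign and $w_k=\mathbb 1\{o(Y,X)=k\ge2\}$. Define

$$W=\sup_\theta\frac{|\mathrm{Err}(\theta)-\mathrm{Err}_n(\theta)|}{\max\{\alpha,\mathrm{Err}_n(\theta)\}}.$$

Integrating the tail in (5) gives $\mathbb EW\le C(\rho_1+\rho_1^2)$, where $\rho_1=\sqrt{d_\infty/(\alpha n)}$. Integrating (6) gives $\mathbb EW\le C\rho_2$, where $\rho_2=\sqrt{\lambda/(\alpha^2n)}$. Since $\rho=\min\{\rho_1,\rho_2\}\le1$, there is an absolute constant $C_0$ with

$$\mathbb EW\le C_0\rho.\tag{8}$$

This proves (b). Part (a) follows from

$$\mathbb P\{Y\notin\widehat{\mathcal C}(X)\}=\mathbb E\big[\hat\zeta\,\mathrm{Err}(\hat\theta)\big]\le\frac{\alpha(1+\mathbb EW)}{1+C_0\rho}\le\alpha.$$

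**Step 2 (Size).** Inequality (6) with $w_k=\mathbb 1\{k\ge2\}/K$ gives $\mathbb E\sup_\theta|\mathrm{Size}_n-\mathrm{Size}|\le CK\rho$. Moreover,

$$1-\hat\zeta\le C_0\rho+(\mathrm{Err}_n(\hat\theta)-\alpha)_+/\alpha.$$

Hence, for every fixed $\theta$,

$$\mathbb E|\widehat{\mathcal C}(X)|\le\mathbb E\big[\mathrm{Size}(\hat\theta)+K(1-\hat\zeta)\big]\le\mathbb E\Psi_n(\hat\theta)+CK\rho\le\mathbb E\Psi_n(\theta)+\varepsilon+CK\rho.$$

If $\mathrm{Err}(\theta)\le\alpha$, then $\mathrm{Err}_n(\theta)$ has variance at most $\alpha/n$. Thus $\mathbb E\Psi_n(\theta)\le\mathrm{Size}(\theta)+K/\sqrt{\alpha n}\le\mathrm{Size}(\theta)+K\rho$. Taking the infimum over such $\theta$ proves (c). ∎

### A.4 Proof of Theorem 3

We construct about $d$ inputs on which $\mathcal G$ can move the scores independently by a constant multiple of $\beta$. We use repeatedly that $\sigma'\le1/4$ everywhere and $\sigma'\ge1/10$ on $[-2,2]$.

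**Step 1 (The inputs).** Let $\kappa\in(0,1/4]$ be the absolute constant chosen in Step 2, and put $\eta=10^{-6}\kappa^2$. Let $J_0$ be the number of integers $j\ge0$ with $2\cdot4^j-2\le\eta(K-1)$. Then $J_0\ge\max\{1,cJ\}$. Set

$$J_1=\min\{J_0,\lfloor\lambda\rfloor\},\qquad R=\lfloor(\lambda/J_1)^{2/3}\rfloor,\qquad N=2J_1R.$$

These satisfy $J_1R^{3/2}\le\lambda$ and $N\ge\lambda^{2/3}J_1^{1/3}\ge cd$.

Index $N$ inputs by $i=(j,l)$, where $0\le j<J_1$ and $1\le l\le2R$. Let $m_i=4^j$ and $x_l=\frac12+\frac{l-1/2}{8R}\in(\frac12,\frac34)$. The probability vector $s^i$ consists of $m_i$ entries $x_l/m_i$, then $m_i$ entries $(1-x_l)/m_i$, then zeros. These vectors are sorted and distinct, and $2m_i\le K$.

**Step 2 (The transformations).** Fix a smooth real $\varphi$ supported in $(-\frac12,\frac12)$ with $\varphi(0)=1$. For $v\in\{\pm1\}^N$, define

$$u_j(t)=\sum_{l=1}^{2R}v_{(j,l)}\,\varphi\big(8R(t-x_l)\big),\qquad H_v(t)=\sum_{j<J_1}4^{-j}u_j(4^jt).$$

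The $j$th summand of $H_v$ is supported in $4^{-j}(\frac12,\frac34)$. These intervals are disjoint and avoid every interval $4^{-j'}(\frac14,\frac12)$. Thus $H_v(0)=H_v(1)=0$ and

$$S_k(H_v,s^i)=v_i\min\{1,k/m_i\}.$$

For $m=4^j$, extend $F(t)=u_j'(mt)$ periodically from $[-\pi,\pi]$. Its support in that interval has length at most $1/m$, with $|F|\le CR$ and $|F'|\le CmR^2$. Splitting its Fourier series at frequency $mR$ and using Cauchy–Schwarz gives

$$\|F\|_W\le C\big((mR)^{1/2}\|F\|_2+(mR)^{-1/2}\|F'\|_2\big)\le C_1R^{3/2},$$

where $C_1$ depends only on $\varphi$. Hence $\|H_v'\|_W\le C_1\lambda$.

Choose $\kappa=\min\{1/4,1/(2eC_1)\}$, and let $\tilde g_v(t)=e^{A-1}t-\beta\kappa H_v(t)$. Then

$$\tilde g_v'=e^{A-1}\big(1-e\kappa H_v'/\lambda\big),\qquad\|e\kappa H_v'/\lambda\|_W\le\tfrac12.$$

By the power series of the logarithm, $\log\tilde g_v'-(A-1)$ has Wiener norm at most $\log2$. Its real Fourier coefficients therefore have $\ell_1$ norm at most $\sqrt2\log2<1$.

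Truncating the series of $\log\tilde g_v'$ at degree $M$ thus defines members of $\mathcal G_{M,A}$ that converge uniformly to $\tilde g_v$ on $[0,1]$. Since there are finitely many $v$, some $M_0(K,A,\beta)$ provides functions $g_v\in\mathcal G_{M_0,A}$ with

$$\Big|\frac{g_v(1)-S_k(g_v,s^i)}{\beta}-b_{ik}-\kappa v_i\min\{1,k/m_i\}\Big|\le\eta\qquad\text{for all }v,i,k.\tag{9}$$

Here $b_{ik}=(\lambda/e)(1-\sum_{r\le k}s^i_r)$ does not depend on $v$, and it vanishes for $k\ge2m_i$.

**Step 3 (The deviation in part (a)).** Let $X$ be uniform on the $N$ inputs. Let $D_i$ be $1/N$ minus the empirical frequency of $s^i$. By (9), $\ell_{g_v}(s^i)$ is within $K\eta/4$ of

$$\sum_k\sigma\big(b_{ik}+\kappa v_i\min\{1,k/m_i\}\big)=\bar\ell_i+v_i\Delta_i,$$

where $\bar\ell_i$ and $\Delta_i$ do not depend on $v$. Every summand is increasing in $v_i$, and at least $K/3$ indices have $k\ge2m_i$. Hence $\Delta_i\ge\kappa K/30$.

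Choose $v_i$ to be the sign of $D_i$. Since $\sum_iD_i\bar\ell_i$ has mean zero,

$$\mathbb E\sup_g(\mathcal L-\mathcal L_n)(g)\ge\frac{\kappa K}{40}\sum_i\mathbb E|D_i|.$$

The centered binomial variable $nD_i$ has variance $V\in[n/(2N),n/N]$ and fourth moment at most $V+3V^2$. Hölder's inequality gives $\mathbb E|nD_i|\ge V/\sqrt{1+3V}\ge\frac12\min\{V,\sqrt V\}$. Therefore

$$\mathbb E\sup_g(\mathcal L-\mathcal L_n)(g)\ge\frac{\kappa K}{160}\min\{1,\sqrt{N/n}\}.\tag{10}$$

This is the first assertion of (a).

**Step 4 (The oracle inequality in part (a)).** We have the identity

$$\sup_g\big(\mathcal L(g)-\mathcal L^\circ-\varepsilon_{\rm opt}(g)\big)=\sup_g(\mathcal L-\mathcal L_n)(g)-\big(\mathcal L^\circ-\inf\mathcal L_n\big).$$

Put $T=KN\sum_iD_i^2$, so that $\mathbb ET\le KN/n$. Cauchy–Schwarz and $0\le\ell_g\le K$ give $\mathcal L_n(g)\ge(\mathcal L(g)-\sqrt{T\mathcal L(g)})_+$. The right side is nondecreasing in $\mathcal L(g)$. Consequently,

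$$\mathbb E\big[\mathcal L^\circ-\inf\mathcal L_n\big]\le\mathbb E\min\{\mathcal L^\circ,\sqrt{T\mathcal L^\circ}\}\le\sqrt{K\mathcal L^\circ}\,\min\{1,\sqrt{N/n}\}.$$

To bound $\mathcal L^\circ$, take the member of $\mathcal G$ with $g'(t)=e^{A-1+\cos t}$. It is strictly concave on $[0,1]$. For $k\ge2m_i$,

$$S_k(g,s^i)\ge g(x_l)+g(1-x_l)\ge g(1)+ce^A.$$

Hence $\mathcal L^\circ\le K(\eta+1/K+e^{-c\lambda})$, which is at most $3\eta K$ once $K$ and $\lambda$ exceed an absolute constant. Since $\sqrt{3\eta}\le\kappa/320$, the subtracted term has mean at most half the right side of (10). This completes (a).

**Step 5 (The oracle in part (b)).** Split the inputs into $N/2$ pairs, and consider only vectors $v$ with opposite signs in each pair. Let

$$\epsilon=\frac{\kappa}{130}\min\{1,\sqrt{N/(\alpha n)}\}.$$

Under $P_v$, the input is uniform on the $s^i$. Given $s^i$, the label has rank one with probability $1-p_i$, where $p_i=2\alpha(1+\epsilon v_i)$. Otherwise its rank is uniform on $\{2,\dots,K\}$. For $q\in\mathbb R^N$, write $\bar q=N^{-1}\sum_iq_i$ and $\langle v,q\rangle=N^{-1}\sum_iv_iq_i$.

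Take $\theta=(g_v,\,g_v(1)+\beta z)$. As $z$ ranges over $\mathbb R$, $\mathrm{Err}(\theta)$ decreases continuously from $2\alpha$ to $0$. Choose $z$ so that it equals $\alpha$. Let $q_i$ be the expected fraction of the ranks $2,\dots,K$ included at $s^i$. The equation $\mathrm{Err}(\theta)=\alpha$ reads

$$\bar q+\epsilon\langle v,q\rangle=\tfrac12.$$

By (9) and $2m_i-2\le\eta(K-1)$, we have $|q_i-\sigma(z+\kappa v_i)|\le2\eta$. The preceding display says that a weighted average of the $q_i$ is $1/2$, which forces $|z|\le1$. Because $v$ is balanced,

$$\langle v,q\rangle\ge\tfrac12\big(\sigma(z+\kappa)-\sigma(z-\kappa)\big)-2\eta\ge\kappa/20.$$

Thus, under every $P_v$,

$$\mathrm{OPT}_\alpha\le1+(K-1)\big(\tfrac12-\epsilon\kappa/20\big).\tag{11}$$

**Step 6 (An arbitrary valid predictor).** Under $P_v$, let $t_i$ be the probability that $\widehat{\mathcal C}(s^i)$ contains the top label. Let $q_i(v)$ now be the expected fraction of the other labels that it contains. Both are averaged over the sample and any randomization. Validity requires

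$$\frac1N\sum_i\big[(1-p_i)(1-t_i)+p_i(1-q_i(v))\big]\le\alpha.$$

Since $1-p_i\ge1-3\alpha\ge2\alpha$, this implies $\bar q(v)\ge\frac12+(1-\bar t)-\epsilon\langle v,q(v)\rangle$. Therefore

$$\mathbb E|\widehat{\mathcal C}(X)|=\bar t+(K-1)\bar q(v)\ge1+(K-1)\big(\tfrac12-\epsilon\langle v,q(v)\rangle\big).\tag{12}$$

Suppose that $v'$ is obtained from $v$ by flipping one pair. Bounding Bernoulli relative entropy by the $\chi^2$ divergence gives

$$\mathrm{KL}(P_v^{\otimes n}\,\|\,P_{v'}^{\otimes n})\le\frac{2n}{N}\cdot\frac{(4\alpha\epsilon)^2}{\alpha(1-3\alpha)}\le\frac{80n\alpha\epsilon^2}{N}.$$

By Pinsker's inequality, the total variation distance is at most $\kappa/20$. Each $q_i(v)$ is the mean of a $[0,1]$-valued statistic that does not depend on $v$, so $|q_i(v)-q_i(v')|\le\kappa/20$.

Match each $v$ with its flip in the pair containing $i$. This shows that the average of $v_iq_i(v)$ over $v$ is at most $\kappa/40$. Hence some $v$ has $\langle v,q(v)\rangle\le\kappa/40$. For that $v$, subtracting (11) from (12) gives

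$$\mathbb E|\widehat{\mathcal C}(X)|-\mathrm{OPT}_\alpha\ge\frac{(K-1)\epsilon\kappa}{40}\ge cK\min\{1,\sqrt{d/(\alpha n)}\}.$$

This proves (b). ∎
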